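# A Square-Root Barrier for Robust One-vs-All Training of Boosted Stumps and Trees with the Exponential Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

For two classes, the $l_\infty$-robust loss of boosted decision stumps can be handled exactly. For $K$ classes, Andriushchenko and Hein minimize a class-wise upper bound instead, and leave exact optimization of the robust one-vs-all loss open. We determine how well this training problem can be approximated as $K$ grows. For the exponential loss, global minimization of the class-wise bound is a $2\sqrt{K-1}$-approximation. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time trainer comes within a factor $K^{1/2-\eta}$ of the best stump ensemble for any $\eta>0$, even if it may use trees of any fixed depth. For the logistic loss the corresponding threshold is $K$.

If the benchmark is the best ensemble of depth-two trees, the threshold $\sqrt K$ for the exponential loss holds whatever efficiently evaluable model the trainer outputs, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Thus deep trees, ReLU networks and memorization all fail to fit an explicitly given training set nearly as well as shallow boosted trees can.

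## 1 Introduction

Adversarially robust training minimizes the worst-case loss over a ball around each training point. For tree ensembles, finding the worst case is NP-hard [13], which has led to relaxations [8] and to restricted, verifiable ensembles [6]. Decision stumps are an exception. Andriushchenko and Hein [2] showed that for binary labels and $l_\infty$-balls the inner problem splits over the coordinates, and they used this to boost the exact robust loss. Wang et al. [19] showed that exact verification becomes NP-complete for $l_p$-balls with $0<p<\infty$.

With more than two classes, $l_\infty$-certification of stumps remains easy. The one-vs-all training loss [18], however, is a sum of $K$ terms that share one perturbation. The multi-class models of [2] are trained by giving each term its own perturbation, and Appendix E.2 of that paper leaves open how to optimize the original objective.

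Earlier hardness results do not answer this question. Robust geometric programming, which also involves worst-case sums of exponentials, is co-NP-hard [7]. But a trainer chooses its own model and never has to evaluate that model's loss. Worst-case hardness of robust learning is known for quadratic threshold functions when the output has the same form [3]. Lower bounds that allow arbitrary outputs [5, 10] use statistical queries or average-case and cryptographic assumptions, and they concern generalization from samples. On a given training set, the best binary robust loss over all classifiers is the value of a convex program on a conflict graph [4]. Multi-class versions are characterized and bounded in [9, 11]. We know of no published inapproximability result for robust one-vs-all training.

**Contributions.** We prove the following bounds on the approximation ratio of polynomial-time training. Here $\eta>0$ is any constant and $K$ is part of the input.

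| Loss | Benchmark | Allowed output | Achievable | Impossible | Unless |
|---|---|---|---|---|---|
| exponential | stumps | trees of fixed depth | $2\sqrt{K-1}$ | $K^{1/2-\eta}$ | $\mathrm P=\mathrm{NP}$ |
| logistic | stumps | trees of fixed depth | $K$ | $K^{1-\eta}$ | $\mathrm P=\mathrm{NP}$ |
| exponential | depth-two trees | any efficient model | $2\sqrt{K-1}$ | $K^{1/2-\eta}$ | $\mathrm{NP}\subseteq\mathrm{P/poly}$ |
| exponential | stumps | any efficient model | $2\sqrt{K-1}$ | $K^{1/6-\eta}$ | $\mathrm{NP}\subseteq\mathrm{P/poly}$ |

The first row answers the question of [2] negatively for growing $K$. All upper bounds come from their class-wise relaxation, so its exponent is optimal in the first three rows. The last two rows are representation-independent lower bounds from a worst-case assumption. They have no analogue in standard training, where a lookup table minimizes the training loss.

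## 2 One-vs-All Boosting and Robust Optimization

This section defines the training problem, gives the upper bounds, and introduces the two tools shared by our reductions.

**One-vs-all training.** The input consists of $n$ examples $(x_i,y_i)$ with rational $x_i\in[0,1]^d$ and labels in a set of size $K\ge2$, and a rational radius $\epsilon$. Let $B(x)=\{z:\|z-x\|_\infty\le\epsilon\}$. Put $y_{ci}=1$ if $y_i=c$, and $y_{ci}=-1$ otherwise. A model $F$ has one score $F_c:\mathbb R^d\to\mathbb R$ per class. Its *exact robust loss* and its *class-wise bound* are

$$
\mathcal L(F)=\sum_{i}\sup_{z\in B(x_i)}\sum_cL\big(y_{ci}F_c(z)\big),\qquad
\tilde{\mathcal L}(F)=\sum_{i}\sum_c\sup_{z\in B(x_i)}L\big(y_{ci}F_c(z)\big).
$$

We use the exponential loss $L(u)=e^{-u}$ or the logistic loss $L(u)=\ln(1+e^{-u})$. Both are positive, convex and decreasing, and satisfy

$$L(u)\le e^{-u},\qquad L(-u)\ge u,\qquad L(1)\ge 1/4. \tag{1}$$

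Let $\mathcal T_D$ be the set of finite sums of trees of depth at most $D$ with splits $\mathbb 1[z_j\ge b]$. Thus $\mathcal T_1$ is the set of stump ensembles. For a set $\mathcal F$ of functions, $\mathrm{OPT}(\mathcal F)$ is the infimum of $\mathcal L(F)$ over models with all $F_c\in\mathcal F$. A trainer has *ratio $\rho(K)$ against $\mathcal F$* if on every input its output satisfies

$$\mathcal L(F)\le\rho(K)\,\big(\mathrm{OPT}(\mathcal F)+1\big). \tag{2}$$

The additive term allows for an infimum of zero. A trainer outputs *efficient models* if a fixed polynomial-time algorithm computes the rational vector $F(z)$ from the output and any rational $z$. This covers tree ensembles of any depth, ReLU networks and nearest-neighbor rules.

Our reductions use weighted examples, where all weights are multiples of $1/Z$ and both $Z$ and the weights are polynomially bounded. Repeating the examples gives an unweighted set of polynomial size, and (2) for that set implies (2) for the weighted one.

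**The class-wise bound.** Clearly $\mathcal L\le\tilde{\mathcal L}\le K\mathcal L$. For the exponential loss, the two infima are much closer than this suggests. The terms of $\tilde{\mathcal L}(F)$ with $c=y_i$ sum to at most $\mathcal L(F)$, and the others sum to at most $(K-1)\mathcal L(F)$. Subtracting $\frac12\ln(K-1)$ from every score multiplies the first sum by $\sqrt{K-1}$ and divides the second by $\sqrt{K-1}$. Hence

$$\tilde{\mathcal L}\big(F-\tfrac12\ln(K-1)\big)\le2\sqrt{K-1}\;\mathcal L(F). \tag{3}$$

In Appendix A we minimize $\tilde{\mathcal L}$ to additive error 1 by linear programming, both over stump ensembles and over all functions. This proves the following.

**Theorem 1.** *For the exponential loss there are two polynomial-time trainers with ratio $2\sqrt{K-1}$. The first outputs stump ensembles and competes against $\mathcal T_1$. The second outputs efficient models and competes against all functions. For the logistic loss the same holds with ratio $K$.*

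The choice between the two objectives can also decide whether the trained classifier is robust at all. Call an example *non-robust* if $F_c(z)\ge F_{y_i}(z)$ for some $z\in B(x_i)$ and $c\ne y_i$. The next statement is proved in Appendix B.

**Proposition 1.** *For the exponential loss and every $K\geq 2$ there is a training set with the following property. Every stump model sufficiently close to minimizing $\tilde{\mathcal L}$ is non-robust on a fraction $1-O(K^{-1/2})$ of the examples. Every stump model sufficiently close to minimizing $\mathcal L$ is non-robust on a fraction $O(K^{-1/4})$.*

**Hardness of cliques.** Let $\omega(G)$ denote the clique number. Zuckerman [20], derandomizing Håstad's result, gave for every $\gamma\in(0,1/2)$ a polynomial-time map from CNF formulas to graphs with the following gap. If the graph has $N\ge2$ vertices, then $\omega\ge N^{1-\gamma}$ for satisfiable formulas and $\omega\le N^\gamma$ for unsatisfiable ones. We need to prescribe the number of vertices.

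**Lemma 1.** *For every $\gamma\in(0,1/2)$ there is a constant $a$ such that, given a formula $\varphi$ and an integer $k\ge(|\varphi|+2)^a$, one can construct in time $\mathrm{poly}(k)$ a graph on $\mathbb Z_k$ with $\omega\ge k^{1-\gamma}$ if $\varphi$ is satisfiable and $\omega\le k^\gamma$ otherwise.*

*Proof.* Apply the cited map with $\gamma/2$, and choose $a$ so that $N\le k^{\gamma/2}$. Take the largest lexicographic power of the graph with at most $k$ vertices, and pad it with isolated vertices. The power has at least $k^{1-\gamma/2}$ vertices, the clique number is multiplicative under this product, and $(1-\gamma/2)^2\ge1-\gamma$. ∎

**Graphs as balls.** In all our constructions $\epsilon=0.1$ and every ball lies in $[0,1]^d$. We use a representation of graphs by equal cubes, an idea going back to Roberts [17]. For a graph on $V$ define two kinds of vectors in $\mathbb R^V$:

- For a vertex $v$, the vector $w(v)$ equals $0.9$ at $v$, $0.7$ at the neighbors of $v$, and $0.5$ elsewhere.
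- For a clique $Q$, the vector $z(Q)$ equals $0.8$ on $Q$ and $0.6$ elsewhere.

Write $v'\not\sim v$ if $v'$ is distinct from $v$ and not adjacent to it. Put

$$N_v(z)=\mathbb 1[z_v<0.7]+\sum_{v'\not\sim v}\mathbb 1[z_{v'}\ge0.7],\qquad \mathrm{core}(z)=\{v:N_v(z)=0\}.$$

The function $N_v$ is a stump ensemble. Comparing coordinates gives two facts.

- **(G1)** The point $z(Q)$ lies in $B(0.7\cdot\mathbf 1)$, and in $B(w(v))$ for every $v\in Q$.
- **(G2)** The set $\mathrm{core}(z)$ is always a clique, and it contains $v$ whenever $z\in B(w(v))$.

## 3 Hardness of Robust Optimization for Boosted Decision Stumps

We first take stump ensembles as the benchmark. Put $\kappa=1/2$ for the exponential loss and $\kappa=1$ for the logistic loss.

**Theorem 2.** *Fix $D\ge1$ and $\eta>0$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time trainer that outputs scores in $\mathcal T_D$ has ratio $K^{\kappa-\eta}$ against $\mathcal T_1$.*

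The training set encodes several graphs, and a large clique in one of them lets the attacker raise many wrong scores at once. A stump ensemble can cheaply protect itself against any one graph. No model of depth $D$ can protect itself against all of them, and we can read off from the model a graph that it leaves unprotected.

### 3.1 The Training Set

Assume $\eta<1/2$ and put $\gamma=\eta/4$. Fix a prime $p\ge3D/\gamma$ and put $q=p^D$. These are constants, and $k$ is assumed sufficiently large in terms of them. The classes are $\mathbb Z_k\cup\{*\}$, so $K=k+1$.

Let $A_0$ be the set of the $q$ polynomials over $\mathbb F_p$ of degree less than $D$, and let $A_1=X^D+A_0$. We call the elements of $A_0\cup A_1$ *addresses*. The construction takes a graph $G_\alpha$ on $\mathbb Z_k$ for each $\alpha\in A_0$. For $\alpha\in A_1$, let $G_\alpha$ be the edgeless graph on $\mathbb Z_k$. For a pair $g=(\alpha,s)$ with $s\in\mathbb Z_k$, let $G_g$ be the image of $G_\alpha$ under $v\mapsto v+s$. Write $w_g(c)$ for the vector $w(c)$ of the graph $G_g$.

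**Features.** Let $r$ be a power of $p$ with $k^6\le r<pk^6$. There is one address feature for each $(\xi,\sigma)\in\mathbb F_p^2$. For each pair $g$ and each $i\in\mathbb F_r$, there is also a *block* $(g,i)$ of $k$ features indexed by $\mathbb Z_k$.

The *base point* $o_\alpha$ equals $0.9$ on the features $(\xi,\alpha(\xi))$ and $0.1$ on all other features. For $g=(\alpha,s)$, $I\subseteq\mathbb F_r$ and $w\in\mathbb R^{\mathbb Z_k}$, let $o[g,I,w]$ be $o_\alpha$ with $w$ written into every block $(g,i)$ with $i\in I$.

**Random sets.** For $j=0,\dots,D$, fix $Z_j\subseteq\mathbb F_r$ of size $jr/p$. Let $I_j=\{i:P(i)\in Z_j\}$, where $P$ is a uniformly random polynomial over $\mathbb F_r$ of degree less than $D$. The events $i\in I_j$ are $D$-wise independent and have probability $j/p$.

**Examples.** Each group below is described by a random example. We include all its outcomes and divide the weight of the group according to their probabilities. The indices $i$, and $s$ in the first item, are uniform.

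1. *Traps.* For each $\alpha\in A_0$, the group $o[(\alpha,s),\{i\},0.7\cdot\mathbf 1]$ has label $*$ and weight 1.
2. *Anchors.* For each $\beta\in A_1$ and $c\in\mathbb Z_k$, with $g=(\beta,0)$, the group $o[g,\{i\},w_g(c)]$ has label $c$ and weight 1.
3. *Pins.* For each $g$, $c\in\mathbb Z_k$ and $j\in\{0,\dots,D\}$, the group $o[g,I_j,w_g(c)]$ occurs once with label $c$ and once with label $*$, each time with weight $k^{-4}$.

All weights are multiples of $k^{-4}r^{-D}$, and the construction takes time $\mathrm{poly}(k)$. The next two lemmas are proved in Appendix C. The first says that one large clique is harmless.

**Lemma 2.** *If $\omega(G_\alpha)\le k^\gamma$ for all but at most one $\alpha\in A_0$, then $\mathrm{OPT}(\mathcal T_1)=O(k^{1-\kappa+2\gamma})$.*

The pins are too light to affect this bound. Their role is to prevent a shallow model from reacting to a clique written into a single block.

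**Lemma 3.** *Suppose that all scores are in $\mathcal T_D$ and $\mathcal L(F)\le k$. Then for all $g=(\alpha,s)$, $c\in\mathbb Z_k$ and $w\in B(w_g(c))$,*

$$\big|\,\mathbb E_i\,F_c(o[g,\{i\},w])-F_c(o_\alpha)\,\big|\le1 .$$

### 3.2 From a Trainer to an Algorithm for Satisfiability

Let all scores of $F$ be in $\mathcal T_D$. Whether $o_\alpha$ reaches a given leaf depends only on the values of $\alpha$ at $D$ points of $\mathbb F_p$. Evaluation at $D$ distinct points maps each of $A_0$ and $A_1$ bijectively onto $\mathbb F_p^D$. Therefore

$$\sum_{\alpha\in A_0}F_c(o_\alpha)=\sum_{\beta\in A_1}F_c(o_\beta)\qquad\text{for every }c. \tag{4}$$

Let each $c\in\mathbb Z_k$ vote for an address $\alpha\in A_0$ that maximizes $F_c(o_\alpha)$. Let $\hat\alpha$ be an address with the most votes, and let $U$ be the set of its voters, so that $|U|\ge k/q$. We can compute $\hat\alpha$ from $F$ in polynomial time. We claim that

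$$\mathcal L(F)\ge\frac{\omega(G_{\hat\alpha})}{2q}. \tag{5}$$

This is immediate if $\mathcal L(F)>k$, so we may use Lemma 3. Put $u_c=F_c(o_{\hat\alpha})$.

For $c\in U$, equation (4) gives $\beta\in A_1$ with $F_c(o_\beta)\le u_c$. By Jensen's inequality and Lemma 3, the anchor group $(\beta,c)$ contributes at least $L(1+u_c)$.

Next let $C$ be a maximum clique of $G_{\hat\alpha}$. Attack the trap with indices $(\hat\alpha,s,i)$ by writing $z(C+s)$ into its block. By (G1) this perturbation is allowed, and Lemma 3 applies to every $c\in C+s$. By Jensen's inequality over $i$, this trap group contributes at least

$$\mathbb E_s\sum_{c\in C+s}L(1-u_c)=\frac{|C|}{k}\sum_{c\in\mathbb Z_k}L(1-u_c).$$

Add the two contributions and use $|C|\le k$, convexity and (1):

$$\mathcal L(F)\ge\frac{|C|}{k}\sum_{c\in U}\big(L(1+u_c)+L(1-u_c)\big)\ge\frac{|C|}{k}\cdot\frac kq\cdot2L(1)\ge\frac{|C|}{2q}.$$

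This proves (5).

*Proof of Theorem 2.* Suppose that such a trainer exists. Given $q$ formulas $\varphi_\alpha$, $\alpha\in A_0$, convert them into graphs $G_\alpha$ by Lemma 1, using a common $k$. Run the trainer on the resulting training set and compute $\hat\alpha$. If $\varphi_{\hat\alpha}$ were the only satisfiable formula, then (2), (5) and Lemma 2 would give

$$\frac{k^{1-\gamma}}{2q}\le\mathcal L(F)=O\big(k^{\kappa-\eta}\,k^{1-\kappa+2\gamma}\big)=O(k^{1-2\gamma}),$$

which is false for large $k$. Hence deleting $\varphi_{\hat\alpha}$ does not change whether one of the formulas is satisfiable.

We finish with the pruning argument known from membership-comparable sets [1, 16]. To decide a formula $\varphi$, maintain a list of fewer than $q$ restrictions of it, starting with $\varphi$ itself. Replace each member by its two restrictions on the next variable. Then apply the deletion rule to $q$ members at a time until fewer than $q$ remain. The list contains a satisfiable formula if and only if $\varphi$ is satisfiable. After polynomially many steps all variables are assigned, and the remaining formulas can be evaluated. ∎

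## 4 Hardness of Robust Optimization for Boosted Decision Trees

The previous proof uses the form of the output. We now remove this restriction. Throughout this section $L$ is the exponential loss.

**Theorem 3.** *Fix $\eta>0$. Consider randomized polynomial-time trainers that output efficient models and have to satisfy (2) with probability at least $2/3$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no such trainer has*

*(a) ratio $K^{1/2-\eta}$ against $\mathcal T_2$, or*

*(b) ratio $K^{1/6-\eta}$ against $\mathcal T_1$.*

An arbitrary model can recognize a large clique as soon as the attacker presents it, so hiding cliques is no longer enough. We arrange graphs in a matrix in which either one row or one column has large cliques. Faced with such a clique, the model must accept a large loss either in its row or in its column. The right choice depends on which of the two cases holds, and a single clique does not reveal this.

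### 4.1 The Training Set

Assume $\eta<1/6$ and put $\gamma=\eta/3$. Now $p$ is a large prime. A graph on $\mathbb F_p$ is a *yes-graph* if $\omega\ge p^{1-\gamma}$ and a *no-graph* if $\omega\le p^\gamma$. The construction takes a matrix $(G_{ji})_{j,i\in\mathbb F_p}$ of graphs on $\mathbb F_p$, with row index $j$ and column index $i$.

We define a graph $\Gamma$ with two kinds of vertices:

- A *trap* $(j,b)\in\mathbb F_p^2$ belongs to row $j$ and has weight $1/p$. It represents the line with slope $j$ and intercept $b$.
- An *anchor* $(i,c,a)\in\mathbb F_p^3$ belongs to column $i$ and has weight $1/p^3$. It represents a copy of the point $(c,a)$.

The trap $(j,b)$ is adjacent to the anchor $(i,c,a)$ if $a=jc+b$. Two anchors $(i,c,a)$ and $(i,c',a')$ of the same column are adjacent if $c\ne c'$ and $cc'$ is an edge of $G_{ji}$, where $j=(a-a')/(c-c')$. There are no other edges. Consequently:

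- **(C1)** A clique of $\Gamma$ contains at most one anchor for each value of $c$, and so at most $p$ anchors.
- **(C2)** If a clique contains a trap of row $j$, then its anchors lie in one column $i$, and their values $c$ form a clique of $G_{ji}$.

The training set contains the point $w(v)$ for every vertex $v$ of $\Gamma$, with the stated weight. Traps have label $*$. For part (a), the anchor $(i,c,a)$ has label $c$, so $K=p+1$. For part (b), every anchor has its own label, so $K=p^3+1$. We write $y(v)$ for the label of $v$. In both parts, the assumed ratio is at most $2p^{1/2-\eta}$.

**Lemma 4.** *Suppose that all entries outside one row, or all entries outside one column, are no-graphs. Then some model has exact robust loss at most $10p^{1/2+\gamma}$, with scores in $\mathcal T_2$ for labeling (a) and in $\mathcal T_1$ for labeling (b).*

The proof is in Appendix D. On such a matrix and for large $p$, the trainer therefore achieves, with probability at least $2/3$,

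$$\mathcal L(F)\le22\,p^{1-2\gamma}\le p^{1-\gamma}/100. \tag{6}$$

### 4.2 From a Trainer to Small Circuits for Satisfiability

**A test at one entry.** For every yes-graph $G$, fix a clique $C(G)$ of size at least $p^{1-\gamma}$. This choice need not be efficiently computable. Suppose that $G_{ji}$ is a yes-graph, and put $C=C(G_{ji})$.

For $b\in\mathbb F_p$ and $c\in C$, let $v_{bc}$ be the anchor $(i,c,jc+b)$. The trap $(j,b)$ and the anchors $v_{bc}$, $c\in C$, form a clique $Q_b$ of $\Gamma$. Define

$$u=\frac1{p\,|C|}\sum_{b\in\mathbb F_p}\sum_{c\in C}F_{y(v_{bc})}\big(z(Q_b)\big).$$

By (G1), the point $z(Q_b)$ lies in the ball of every member of $Q_b$. The members of $Q_b$ have distinct labels, and the $p|C|$ anchors $v_{bc}$ are distinct. Jensen's inequality therefore gives

$$\text{weighted loss of row }j\ \ge\ |C|\,e^{u},\qquad\text{weighted loss of column }i\ \ge\ |C|\,p^{-2}e^{-u}. \tag{7}$$

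The *test at $(j,i)$* accepts if $u\ge-\lceil\ln p\rceil$. Call a row or column *expensive* if its weighted loss is at least $p^{-\gamma}/3$. By (7), acceptance implies that row $j$ is expensive, and rejection implies that column $i$ is expensive. Under (6), at most $0.03p$ rows and at most $0.03p$ columns are expensive.

**Two experiments.** Let $\mathcal Y$ be any distribution on yes-graphs and $\mathcal N$ any distribution on no-graphs. Choose $(j^*,i^*)$ uniformly, and then draw the entries of the matrix independently:

- In the *row experiment*, the entries of row $j^*$ come from $\mathcal Y$ and all others from $\mathcal N$.
- In the *column experiment*, the entries of column $i^*$ come from $\mathcal Y$ and all others from $\mathcal N$.

In both experiments, run the trainer and apply the test at $(j^*,i^*)$.

In the row experiment, the matrix and the trained model are independent of $i^*$. Given (6), column $i^*$ is thus expensive with probability at most $0.03$. So the test accepts with probability at least $\frac23\cdot0.97>0.64$. In the column experiment, the matrix and the model are independent of $j^*$, and in the same way the test rejects with probability greater than $0.64$. The acceptance probabilities differ by more than $1/4$.

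*Proof of Theorem 3.* Fix a pair $(j^*,i^*)$ for which the conditional difference is at least $1/4$. The two experiments now differ in the distributions of $2(p-1)$ independent entries, and the tested entry $(j^*,i^*)$ is not among them.

Change these distributions one at a time. Some step changes the acceptance probability by at least $1/(8p)$. By averaging, we can fix all other entries and the random bits of the trainer while keeping this difference. In particular $G_{j^*i^*}$ is now fixed, so its clique can be hard-wired.

Building the training set, running the trainer and applying the test is now a Boolean circuit $h$ whose only input is the remaining graph. Its size is at most a polynomial $S(p)$ that does not depend on $\mathcal Y$ or $\mathcal N$. After negating the output if necessary,

$$\mathbb E_{G\sim\mathcal Y}\,h(G)-\mathbb E_{G'\sim\mathcal N}\,h(G')\ge\frac1{8p}. \tag{8}$$

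We amplify this advantage by the standard minimax argument [12, 14]. Consider the finite zero-sum game in which one player picks a circuit $h$ of size at most $S(p)$, the other picks a yes-graph $G$ and a no-graph $G'$, and the payoff is $h(G)-h(G')$. Applying (8) to the marginals of a mixed strategy of the second player shows that the value is at least $1/(8p)$. Hence there is a distribution on circuits with

$$\mathbb E_h\,h(G)-\mathbb E_h\,h(G')\ge\frac1{8p}\qquad\text{for every yes-graph }G\text{ and no-graph }G'.$$

There are at most $2^{p^2}$ graphs on $\mathbb F_p$. By Hoeffding's inequality and a union bound, some sample of $O(p^4)$ circuits approximates $\mathbb E_h\,h(G)$ within $1/(20p)$ for all of them. A threshold on the sample mean then separates yes-graphs from no-graphs, and it is a circuit of polynomial size. By Lemma 1 and Bertrand's postulate, satisfiability has circuits of polynomial size. ∎

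## 5 Conclusions and Outlook

Unless $\mathrm P=\mathrm{NP}$, exact robust training of stumps does not extend efficiently to the one-vs-all objective with many classes. For the exponential loss, the class-wise relaxation of [2] attains the best possible exponent $1/2$. Against depth-two trees this remains true for every efficient output format, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

The lower bounds need $K$ to grow, and they concern the training loss rather than the robust classification error. Theorem 1 concerns global minimization of the class-wise bound. It gives no guarantee for greedy boosting or for the additional tree-wise relaxation in [2]. One exponent in our table remains undetermined: for arbitrary efficient models competing against stumps, we have only placed it between $1/6$ and $1/2$.

## References

[1] M. Agrawal and V. Arvind. Quasi-linear truth-table reductions to p-selective sets. *Theoretical Computer Science*, 1996.

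[2] M. Andriushchenko and M. Hein. Provably robust boosted decision stumps and trees against adversarial attacks. *NeurIPS*, 2019. arXiv:1906.03526.

[3] P. Awasthi, A. Dutta and A. Vijayaraghavan. On robustness to adversarial examples and polynomial optimization. *NeurIPS*, 2019.

[4] A. N. Bhagoji, D. Cullina, V. Sehwag and P. Mittal. Lower bounds on cross-entropy loss in the presence of test-time adversaries. *ICML*, 2021.

[5] S. Bubeck, Y. T. Lee, E. Price and I. Razenshteyn. Adversarial examples from computational constraints. *ICML*, 2019.

[6] S. Calzavara, L. Cazzaro, C. Lucchese and G. E. Pibiri. Verifiable boosted tree ensembles. arXiv:2402.14988, 2024.

[7] A. Chassein and M. Goerigk. Robust geometric programming is co-NP hard. Technical report, TU Kaiserslautern, 2014.

[8] H. Chen, H. Zhang, S. Si, Y. Li, D. Boning and C.-J. Hsieh. Robustness verification of tree-based models. *NeurIPS*, 2019.

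[9] S. Dai et al. Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. arXiv:2302.10722, 2023.

[10] A. Degwekar, P. Nakkiran and V. Vaikuntanathan. Computational limitations in robust classification and win-win results. *COLT*, 2019.

[11] C. A. García Trillos and N. García Trillos. Lower bounds on adversarial robustness for multiclass classification with general loss functions. arXiv:2510.01969, 2025.

[12] R. Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.

[13] A. Kantchelian, J. D. Tygar and A. D. Joseph. Evasion and hardening of tree ensemble classifiers. *ICML*, 2016.

[14] R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

[15] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

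[16] M. Ogihara. Polynomial-time membership comparable sets. *SIAM Journal on Computing*, 1995.

[17] F. S. Roberts. On the boxicity and cubicity of a graph. In *Recent Progress in Combinatorics*, 1969.

[18] R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 1999.

[19] Y. Wang, H. Zhang, H. Chen, D. Boning and C.-J. Hsieh. On $\ell_p$-norm robustness of ensemble stumps and trees. arXiv:2008.08755, 2020.

[20] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 2007.

## A Minimization of the class-wise bound

The bound separates over the classes. Fix $c$ and put $\mu_i=\inf_{z\in B(x_i)}y_{ci}F_c(z)$. We minimize $\sum_iL(\mu_i)$ to additive error $1/K$.

Let $R=\lceil\ln(4nK)\rceil$ for the exponential loss and $R=4nK$ for the logistic loss. The zero score has loss at most $n<L(-R)$, so we may require $\mu_i\ge-R$. Replacing every $\mu_i$ by $\min(\mu_i,R)$ costs at most $ne^{-R}\le1/(4K)$. On $[-R,R]$ the derivative of $L$ is polynomially bounded. Thus $L$ is approximated there within $1/(4nK)$ by a maximum of polynomially many rational affine functions. Minimizing this approximation gives total error at most $3/(4K)$.

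It remains to describe, by polynomially many linear constraints, the vectors $\mu\in[-R,R]^n$ for which some score has margin at least $\mu_i$ on every $B(x_i)$.

**Stump ensembles.** Write $F_c(z)=\sum_j\phi_j(z_j)$ and let $E_j=\{x_{ij}\pm\epsilon:i\le n\}$. Replacing $\phi_j(t)$ by its value at the largest point of $E_j$ not exceeding $t$ decreases no margin. So the values $\phi_j(b)$, $b\in E_j$, can serve as variables, and every choice of them is realized by stumps. By separability over the coordinates [2], the constraints are

$$\mu_i\le\sum_jg_{ij},\qquad g_{ij}\le y_{ci}\,\phi_j(b)\quad\text{for }b\in E_j,\ |b-x_{ij}|\le\epsilon .$$

**All functions.** As in the conflict graphs of [4], require $\mu_i+\mu_{i'}\le0$ whenever $y_i=c\ne y_{i'}$ and $B(x_i)\cap B(x_{i'})\ne\emptyset$. Evaluating at a common point shows that these constraints are necessary. They are also sufficient, since the efficient score

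$$F_c(z)=\max\big(\{-R\}\cup\{\mu_i:y_i=c,\ z\in B(x_i)\}\big)$$

then has all the required margins. ∎

## B Proof of Proposition 1

Take the star with center $*$ and $k=K-1$ leaves. The examples are $(w(v),v)$, with the center repeated $W=\lfloor\sqrt k\rfloor+1$ times. For a leaf $c$ put $z^c=z(\{*,c\})$. By (G1), every model satisfies

$$\tilde{\mathcal L}(F)\ge\sum_{c\ne *}\Big[e^{-F_c(z^c)}+We^{F_c(z^c)}\Big]+\sum_{c\ne *}\Big[e^{F_*(z^c)}+\tfrac Wk\,e^{-F_*(z^c)}\Big]\ge2k\sqrt W+2\sqrt{kW}.$$

Consider the stump models $F_v=f_v-MN_v$ as $M\to\infty$. By (G2), the choice $f_c=-\frac12\ln W$ and $f_*=\frac12\ln(W/k)$ attains this lower bound in the limit.

Each bracket is a strictly convex and coercive function of one score. Every sufficiently good minimizer of $\tilde{\mathcal L}$ therefore has $F_c(z^c)$ close to $-\frac12\ln W$ and $F_*(z^c)$ close to $\frac12\ln(W/k)$. Since $W^2>k$, the second value is larger. So all $k$ leaves are non-robust, which is a fraction $k/(k+W)$ of the examples.

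Now choose $f_c=-f_*=\frac12\ln(k/W)$. A core contains at most one leaf. In the limit, each leaf has exact loss $2\sqrt{W/k}$ and each copy of the center has exact loss $2\sqrt{k/W}$. Hence $\mathrm{OPT}(\mathcal T_1)\le4\sqrt{kW}$. A non-robust example has loss at least $\min_t(e^{-t}+e^t)=2$. Every sufficiently good minimizer of $\mathcal L$ therefore has at most $2\sqrt{kW}+1=O(k^{3/4})$ non-robust examples. ∎

## C Proofs for boosted decision stumps

### C.1 Proof of Lemma 2

Choose $\alpha_0\in A_0$ such that $\omega(G_\alpha)\le k^\gamma$ for all other $\alpha\in A_0$. Put $t=\kappa\ln k$ and $R=k^{1-\kappa+\gamma}$. For both losses and large $k$,

$$kL(t)\le R,\qquad L\big(-(1+\gamma)t\big)\le R .$$

Define the stump ensembles

$$u(z)=(1+\gamma)t-\frac{(2+\gamma)t}{p}\sum_{\xi\in\mathbb F_p}\mathbb 1\big[z_{(\xi,\alpha_0(\xi))}\ge0.5\big],$$

$$V_c(z)=\sum_{g,i}\Big(\mathbb 1[0.3\le z_{g,i,c}<0.7]+\sum_{v\not\sim c\text{ in }G_g}\mathbb 1[z_{g,i,v}\ge0.7]\Big),$$

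and set $F_*=-t$ and $F_c=u-4\ln k\cdot V_c$ for $c\in\mathbb Z_k$.

We always have $-t\le u\le(1+\gamma)t$. On a ball with address $\alpha_0$ we have $u=-t$. Any other address agrees with $\alpha_0$ in at most $D$ points, so on its balls $u\ge(1+\gamma)t-3tD/p\ge t$.

Within a training ball, an unused block has entries at most $0.2$ and contributes nothing to $V_c$. A used block has entries at least $0.4$, and it contributes nothing exactly when $c$ is in its core. By (G2), $V_c=0$ on every ball with label $c$. If $V_c(z)\ge1$, then $F_c(z)\le-2\ln k$, so by (1) all such wrong classes together contribute at most $1/k$.

We now bound the loss of each kind of example.

- A trap with address $\alpha\ne\alpha_0$ has at most $k^\gamma$ classes in the core of its block. Its loss is at most $L(-t)+k^\gamma R+1/k\le(2+k^\gamma)R$.
- A trap with address $\alpha_0$ has loss at most $L(-t)+kL(t)\le2R$.
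- An anchor with label $c$ has core $\{c\}$, because its graph is edgeless. Its loss is at most $2L(t)+1/k\le3R/k$.
- Each of the $k+1$ terms in the loss of a pin is at most $R$.

The traps have total weight $q$, the anchors $qk$, and the pins $4q(D+1)k^{-2}$. The total loss is therefore $O(k^\gamma R)=O(k^{1-\kappa+2\gamma})$. ∎

### C.2 Proof of Lemma 3

We use the symmetrization argument behind the sensitivity bound for low-degree polynomials [15]. Put $h(I)=F_c(o[g,I,w])$. Each feature of $o[g,I,w]$ depends on at most one indicator $\mathbb 1[i\in I]$, and each leaf depends on at most $D$ features. Hence there are coefficients $a_J$ with

$$h(I)=\sum_{J\subseteq I,\ |J|\le D}a_J .$$

Let $H(\theta)=\sum_{|J|\le D}a_J\theta^{|J|}$, a polynomial of degree at most $D$. By $D$-wise independence, $\mathbb E\,h(I_j)=H(j/p)$.

The point $o[g,I_j,w]$ lies in the ball of the pin $o[g,I_j,w_g(c)]$. By (1), the loss of this pin is at least $h(I_j)$ when its label is $*$, and at least $-h(I_j)$ when its label is $c$. Each of the two groups has weight $k^{-4}$, and $\mathcal L(F)\le k$. Therefore $|H(j/p)|\le k^5$ for $j=0,\dots,D$.

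By Lagrange interpolation, $|H'(0)|\le\Lambda k^5$ for a constant $\Lambda$ that depends only on $D$ and $p$. Moreover,

$$H'(0)=\sum_{i\in\mathbb F_r}a_{\{i\}}=r\,\big(\mathbb E_i\,h(\{i\})-h(\emptyset)\big).$$

Since $h(\emptyset)=F_c(o_\alpha)$ and $r\ge k^6$, the claim follows for $k\ge\Lambda$. ∎

## D Proof of Lemma 4

In the column case, call the anchors of the exceptional column *lowered*. In the row case, no anchor is lowered. Put $f_v=-\frac32\ln p$ for lowered anchors and $f_v=-\frac12\ln p$ for the other anchors. Let $m(z)$ be the number of anchors in $\mathrm{core}(z)$ that are not lowered.

We set $F_*=\frac12\ln p$ and construct the other scores so that

$$F_{y(v)}=f_v\ \text{ on }B(w(v))\text{ for every anchor }v,\qquad\sum_{y\ne*}e^{F_y(z)}\le\frac{2+m(z)}{\sqrt p}\ \text{ for all }z. \tag{9}$$

**Labeling (a).** The function

$$T_v(z)=\mathbb 1[z_v\ge0.7]-\sum_{v'\not\sim v}\mathbb 1[z_v\ge0.7]\,\mathbb 1[z_{v'}\ge0.7]$$

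belongs to $\mathcal T_2$. It equals 1 if $v\in\mathrm{core}(z)$, is at most 0 otherwise, and vanishes if $z_v<0.7$. Put

$$F_c=-\tfrac32\ln p+\ln p\sum_{v:\ y(v)=c,\ v\text{ not lowered}}T_v .$$

Anchors with the same label are not adjacent. On $B(w(v))$ we therefore have $T_v=1$, while $T_{v'}=0$ for every other anchor $v'$ with the same label. This gives the first part of (9).

By (C1), $e^{F_c(z)}\le p^{-1/2}$ for every $c$. Moreover $e^{F_c(z)}\le p^{-3/2}$ unless the core contains an anchor with label $c$ that is not lowered. Summing over the $p$ labels gives the second part.

**Labeling (b).** Put $F_{y(v)}=f_v-4\ln p\cdot N_v$, which belongs to $\mathcal T_1$. The first part of (9) follows from (G2). For the second part, the anchors outside the core contribute at most $p^3\cdot p^{-4}$. The lowered anchors in the core contribute at most $p\cdot p^{-3/2}$ by (C1). The remaining anchors contribute $m(z)/\sqrt p$.

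**The loss.** We always have $m(z)\le p$. By (9), the loss of an anchor $v$ is at most

$$e^{-f_v}+\sqrt p+\frac{2+p}{\sqrt p}\le e^{-f_v}+3\sqrt p .$$

The anchors have total weight 1, and the lowered ones have total weight at most $1/p$. So the anchors contribute at most $5\sqrt p$.

At a point $z$ of its ball, a trap has loss at most $(3+m(z))/\sqrt p$. The trap belongs to $\mathrm{core}(z)$, so (C2) applies. In the column case this gives $m(z)\le p^\gamma$ for every trap, because the anchors of the exceptional column are not counted. In the row case it gives $m(z)\le p^\gamma$ for every trap outside the exceptional row. Each of the $p$ rows has weight 1, so the traps contribute at most $(3+p^\gamma)\sqrt p+\sqrt p$.

The total loss is at most $(9+p^\gamma)\sqrt p\le10p^{1/2+\gamma}$. ∎
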